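\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\vp}{\varphi}

\begin{document}

\title{The Converse of the Wald--Wolfowitz Theorem for Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion with known diffusion coefficient is observed in real time, and its drift is one of two given functions. The true drift must be named as early as possible, subject to bounds $\alpha$ and $\beta$ on the two error probabilities. When the signal-to-noise ratio is constant, Wald's test does this optimally under every prior distribution. We prove a converse. In any dimension, under a non-degeneracy condition and for almost every $(\alpha,\beta)$, a test that is optimal under two different priors must be Wald's test, and the signal-to-noise ratio must be constant along the observed path. In dimension one we find all smooth models with non-vanishing signal-to-noise ratio for which the Wald--Wolfowitz theorem holds: either the ratio is constant, or one hypothesis is a Doob transform of the other.
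\end{abstract}

\noindent{\bf Keywords}: Wiener sequential testing, Wald--Wolfowitz theorem, signal-to-noise ratio, optimal stopping, overdetermined free-boundary problem.

\smallskip
\noindent{\bf MSC 2020 Codes}: Primary: 62L10, 60G40. Secondary: 35R35, 35H10.

\section{Introduction}\label{sec1}

Suppose that we observe a diffusion $X$ in a domain $\cX\subset\mathbb R^n$ which solves
\begin{equation}\label{SDE}
dX_t=\mu_\theta(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x.
\end{equation}
Here $W$ is a standard Brownian motion, the functions $\mu_0,\mu_1,\sigma$ are known, and $\theta\in\{0,1\}$ is hidden. We wish to identify $\theta$ in the least expected time, with error probabilities at most $\alpha$ and $\beta$. The rate at which information arrives is governed by the \emph{signal-to-noise ratio} (SNR)
\[
\rho=|\sigma^{-1}(\mu_1-\mu_0)|.
\]

The expected time depends on the prior distribution of $\theta$, so one would expect the optimal test to depend on it too. Wald and Wolfowitz \cite{WW} proved that for independent and identically distributed data it does not. Wald's sequential probability ratio test minimizes the expected sample size under both hypotheses at once, among all tests with no larger error probabilities. The same holds for \eqref{SDE} when $\rho$ is constant (\cite{DKW,PS}). When $\rho$ is not constant, Wald's test still minimizes both expectations of $\int_0^\tau\rho^2(X_t)dt$ (\cite[Chapter 17]{LS}), and Irle \cite{Ir} proved its optimality for convex functions of the terminal likelihood ratio. These criteria do not in general measure elapsed time.

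For elapsed time and non-constant SNR, the Bayesian problem was studied by Gapeev and Shiryaev \cite{GS} and, for Bessel processes, by Johnson and Peskir \cite{JP}. The optimal thresholds then move with the observed process. Ernst and Peskir \cite{EP} proved that they are monotone when the SNR is monotone. Ernst and Mei \cite{EM} asked whether this problem can be posed so that its solution needs no knowledge of the prior. They answered by passing to a minimax criterion, in dimension one, assuming that $\rho$ is monotone and that
\begin{equation}\label{K}
K=\frac{\mu_0}{\mu_1-\mu_0}-\frac12\Big(\frac{\sigma^2}{\mu_1-\mu_0}\Big)'
\end{equation}
stays on a prescribed side of $-1/2$.

A minimax test guards against the worst prior, whereas Wald's test for constant SNR is best for all priors. The question of \cite{EM} therefore leads to a more basic one: for which diffusions is there a test, of any form, that is best for all priors? Theorem \ref{main} shows that, apart from a null set of pairs $(\alpha,\beta)$, a non-degenerate model whose SNR varies near the initial state has no test that is best even for \emph{two} priors. It holds in every dimension, requires no monotonicity, and allows randomized tests. Theorem \ref{class} gives the full answer in dimension one: the Wald--Wolfowitz theorem holds if and only if
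\[
\rho\ \text{ is constant}\qquad\text{or}\qquad K\equiv-\tfrac12 .
\]
The second alternative is the borderline between the two assumptions of \cite{EM}. In both alternatives the posterior probability is itself a diffusion; see Campbell and Engelund \cite{CE} for a study of such models. Sufficiency follows from the convexity argument of \cite{Ir}. Our contribution is necessity, for which we know of no earlier result.

A test that is optimal for two priors gives two obstacle problems with the same free boundary. We differentiate this coincidence in two ways. The first uses the linearity of the equation for the likelihood ratio. The second is available because an uncountable set of Lagrange multipliers must accumulate. Together they force the likelihood ratio on the free boundary to solve a quadratic equation, whose roots turn out to be Wald's thresholds. No regularity of the free boundary is assumed.

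Section \ref{sec2} formulates the problems, and Section \ref{sec3} collects the properties of the Bayesian problem that we need. Section \ref{sec4} proves the converse theorem. Section \ref{sec5} gives the classification in dimension one.

\section{Formulation of the testing problems}\label{sec2}

1. As in \cite{EM}, we write $\PP^0$ and $\PP^\infty$ for the laws under $\theta=0$ and $\theta=1$. For prior odds $\psi\in[0,\infty]$ we put $\PP^\psi=(\PP^0+\psi\PP^\infty)/(1+\psi)$. The following is in force throughout.

\begin{assumption}\label{a1}
The functions $\mu_0,\mu_1,\sigma$ are $C^\infty$ on $\cX$, the $n\times n$ matrix $\sigma$ is invertible, and $\rho>0$. Under both hypotheses and from every initial state, $X$ remains in $\cX$ for all time and $\int_0^\infty\rho^2(X_t)dt=\infty$ almost surely.
\end{assumption}

Put $\omega=(\sigma\sigma^\top)^{-1}(\mu_1-\mu_0)$. Under $\PP^0$ the likelihood ratio solves $dL_t=L_t\,\omega(X_t)\cdot\sigma(X_t)dW_t$ with $L_0=1$. It tends to $0$ under $\PP^0$ and to $\infty$ under $\PP^\infty$.

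\smallskip
2. Let $(\cF_t)$ be the right-continuous filtration generated by $X$ and an independent uniform variable. A \emph{test} $\delta=(\tau,d)$ consists of a stopping time, finite under both hypotheses, and an $\cF_\tau$-measurable decision $d\in\{0,1\}$. Its errors are $\alpha(\delta)=\PP^0(d=1)$ and $\beta(\delta)=\PP^\infty(d=0)$. Let ${\bf D}(\alpha,\beta)$ be the class of tests with $\alpha(\delta)\le\alpha$ and $\beta(\delta)\le\beta$, and let $\Delta=\{(\alpha,\beta):\alpha,\beta>0,\ \alpha+\beta<1\}$.

\smallskip
\noindent{\bf OSP 1}: Given $(\alpha,\beta)\in\Delta$ and $\psi\in[0,\infty]$, minimize $\EE^\psi\tau$ over ${\bf D}(\alpha,\beta)$.

\smallskip
A minimizer is called \emph{optimal for the prior $\psi$}. \emph{Wald's test} stops when $L$ leaves the interval $\big(\beta/(1-\alpha),\,(1-\beta)/\alpha\big)$ and decides $1$ at the upper end. Its errors are exactly $\alpha$ and $\beta$.

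\smallskip
3. For $\vp>0$ put $\Phi=\vp L$ and $\xi_t=(X_t,\Phi_t)$. Under $\PP^0$ this is a Markov process on $E=\cX\times(0,\infty)$ with generator
\[
\LL=\cA+(\mu_1-\mu_0)\cdot\nabla_x\Lambda+\tfrac12\rho^2\vp^2\partial_\vp^2,\qquad \Lambda:=\vp\,\partial_\vp,
\]
where $\cA$ is the generator of $X$. The operators $\LL$ and $\Lambda$ commute. A curve in $E$ is \emph{horizontal} if it is tangent to the span of the fields $\partial_{x_i}+\omega_i\Lambda$. These are the directions in which $\xi$ diffuses. The direction of $\vp$ is called \emph{vertical}.

We speak of the \emph{gradient case} when $\omega=\nabla F$ for some function $F$. This always holds for $n=1$. As in \cite{GS,JP,EM}, we then use the coordinate $u=F(x)-\log\vp$. The process $U=F(X)-\log\Phi$ has no martingale part, and in the coordinates $(x,u)$,
\begin{equation}\label{canon}
dU_t=k(X_t)\,dt,\qquad \LL=\cA+k\,\partial_u,\qquad k:=e^{-F}\cA e^F .
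\end{equation}
Horizontal curves are then the curves lying in a \emph{slice} $\{u=\text{const}\}$. A path $(x(t),u(t))$ is \emph{admissible} if $x(\cdot)$ is continuous and $u'(t)=k(x(t))$. The identity $k\equiv0$ says that $\PP^\infty$ is the Doob transform of $\PP^0$ by the harmonic function $e^F$. For $n=1$ we have $k=\rho^2(K+\frac12)$.

\begin{assumption}\label{a2}
We are in the gradient case, and $k$ has no zero of infinite order.
\end{assumption}

\begin{assumption}\label{a3}
The matrix $\operatorname{curl}\omega=(\partial_i\omega_j-\partial_j\omega_i)$ has no zero of infinite order.
\end{assumption}

Either assumption of \cite{EM} makes $k$ nowhere zero. If the coefficients are real analytic and $\cX$ is simply connected, then Assumption \ref{a2} or \ref{a3} holds unless $\PP^\infty$ is a Doob transform of $\PP^0$. We call a single point $x$ \emph{non-degenerate} if $k$ (in the gradient case) or $\operatorname{curl}\omega$ does not vanish to infinite order at $x$. Then $\LL$ satisfies H\"ormander's bracket condition near $\{x\}\times(0,\infty)$.

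\smallskip
4. For $\psi,a,b\in(0,\infty)$ put $r_0(\delta)=\EE^0\tau+a\alpha(\delta)$ and $r_1(\delta)=\psi\EE^\infty\tau+b\beta(\delta)$.

\smallskip
\noindent{\bf OSP 2}: Find a test attaining
\begin{equation}\label{V}
V(x,\vp)=\inf_\delta\big(r_0(\delta)+\vp\, r_1(\delta)\big)
=\inf_\tau\EE^0\Big[\int_0^\tau(1+\psi\Phi_t)dt+G(\Phi_\tau)\Big],
\end{equation}
where $G(\vp)=a\wedge b\vp$. The second form follows from the usual change of measure. The two problems are linked by Lagrange multipliers.

\begin{lemma}\label{lag}
Let $0<\psi<\infty$ and $(\alpha,\beta)\in\Delta$, and let $f(\alpha,\beta)$ be the infimum of $\EE^0\tau+\psi\EE^\infty\tau$ over ${\bf D}(\alpha,\beta)$. There are $a,b>0$ such that $V(x,1)=f(\alpha,\beta)+a\alpha+b\beta$. Hence every solution of OSP 1 solves OSP 2 at $(x,1)$ and has errors exactly $(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Tests of long fixed duration show that $f$ is finite on $(0,\infty)^2$. It is non-increasing, and it is convex because tests can be mixed. Let $(-a,-b)$ be a subgradient at $(\alpha,\beta)$. Since $\alpha(\delta)+\beta(\delta)\ge\EE^0(1\wedge L_\tau)$, we have $f(\alpha,\beta)>0$. As $f(1,\beta)=f(\alpha,1)=0$, it follows that $a,b>0$. For any test $\delta$, apply the subgradient inequality at $(\alpha(\delta)+\varepsilon,\beta(\delta)+\varepsilon)$ and let $\varepsilon\downarrow0$. This gives $V(x,1)\ge f(\alpha,\beta)+a\alpha+b\beta$. The reverse inequality is clear.
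\end{proof}

\section{Properties of the Bayesian problem}\label{sec3}

Put $w=G-V$, $C=\{w>0\}$, $D=\{w=0\}$ and $\chi=1_C$. The function $V(x,\cdot)$ is concave. We call $(x,\vp)$ a \emph{smooth point} if $V(x,\cdot)$ is differentiable at $\vp$. All but countably many points of each vertical line are smooth.

\begin{theorem}\label{bayes}
Suppose that we are in the gradient case or that Assumption \ref{a3} holds.

\smallskip
{\rm (I)} $V$ is continuous in $(x,\vp,a,b)$, and $C$ contains $\{\vp=a/b\}$. The part $D_1$ of $D$ above this level is preserved by increasing $\vp$, and the part $D_0$ below it by decreasing $\vp$. Every optimal test stops in $D$ and decides $i$ in $D_i$. The entry time $\tau_D$ is optimal. In the sense of distributions,
\begin{equation}\label{pde}
\LL V=-(1+\psi\vp)\chi\quad\text{on }E.
\end{equation}
In the gradient case, $V$ belongs to $W^{2,r}_{\rm loc}$ on every slice, for all $r<\infty$.

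\smallskip
{\rm (II)} At a smooth point the optimal test $\delta$ is unique, and $\xi_{\tau_D}$ is almost surely smooth. Moreover $\partial_\vp V=r_1(\delta)$, and $V$ is differentiable in $(a,b)$ with gradient
\[
(p,q):=\big(\alpha(\delta),\,\vp\beta(\delta)\big).
\]

{\rm (III)} {\rm (a)} If $\xi\in D$ and $\Lambda\chi=0$ near $\xi$, then $D$ contains every sufficiently short horizontal curve from $\xi$.

{\rm (b)} Every neighborhood of a point of $D$ meets $D$ in a set of positive measure.

{\rm (c)} In the gradient case, use the coordinates $(x,u)$. Let $\cB$ be an open ball with $\cB\times\{u\}\subset C$, and let $z\in\partial\cB$ satisfy $(z,u)\in D_1$. Then $(z,v)\in C$ for all $v>u$ close to $u$.

\smallskip
{\rm (IV)} Let $x$ be non-degenerate and let $(\tau,d)$ be optimal at $(x,\vp)$. For every null set $N\subset E$ there are times $t_j\downarrow0$ such that, almost surely, $\xi_{t_j}\notin N$ for all large $j$. On $\{\tau>0\}$ we have $\tau=\inf\{t>0:\xi_t\in D\}$. The error pairs of all tests that are optimal at some point of $\{x\}\times(0,\infty)$ lie on countably many Lipschitz curves.
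\end{theorem}

The proof is in Appendix \ref{app}.

\begin{remark}
Exchanging the hypotheses gives a problem of the same form, with $\vp$, $u$, $V$ replaced by $1/\vp$, $-u$, $V/(\psi\vp)$. We shall therefore give local arguments only near $D_1$.
\end{remark}

\section{Tests that are optimal for two priors}\label{sec4}

\begin{theorem}\label{main}
Suppose that Assumption \ref{a2} or Assumption \ref{a3} holds, and let $x\in\cX$. There is a set $N_x\subset\Delta$, contained in countably many Lipschitz curves, with the following property. If $(\alpha,\beta)\in\Delta\setminus N_x$ and a test $(\tau,d)\in{\bf D}(\alpha,\beta)$ is optimal for two different priors in $[0,\infty]$, then it is Wald's test, and almost surely
\[
\rho(X_t)=\rho(x)\qquad\text{for all }t\le\tau .
\]
In particular, if $\rho$ is not constant near $x$, then for almost every $(\alpha,\beta)\in\Delta$ no test minimizes both $\EE^0\tau$ and $\EE^\infty\tau$ over ${\bf D}(\alpha,\beta)$.
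\end{theorem}

The proof has five steps. With Section \ref{sec5} in mind, the first four assume only the hypothesis of Theorem \ref{bayes}.

\medskip
(1) {\it The set where two Bayesian problems agree.} Fix $0<\psi<\psi'<\infty$. Consider vectors $M=(a_0,b_0,a_1,b_1)\in\mathbb R^4$ such that $a_0+\eta a_1$ and $b_0+\eta b_1$ are positive for $\eta\in[\psi,\psi']$. \emph{Problem $\eta$} is OSP 2 with parameters $(\eta,\,a_0+\eta a_1,\,b_0+\eta b_1)$. We write $V_\eta$, $w_\eta$ and $C_\eta$ for the associated objects. Let $S=S(M)$ be the set of points at which a single test is optimal for both problem $\psi$ and problem $\psi'$. Let $S^\circ$ be its interior, and put
\[
\widehat C=C_\psi\cup C_{\psi'},\qquad R=\widehat C\cap S^\circ .
\]

\begin{lemma}\label{inv}
{\rm (1)} $S$ is closed, and under a common optimal test $\xi_t\in S$ for all $t\le\tau$.

{\rm (2)} $C_\psi\cap S^\circ=C_{\psi'}\cap S^\circ=R$.

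{\rm (3)} A horizontal curve that starts in $S$ and stays in $\widehat C$ stays in $S$. In the gradient case the same is true of admissible paths, and both statements hold with $R$ in place of $S$.
\end{lemma}

\begin{proof}
(1) The risk of a test is affine in $\eta$. Hence $S$ is the zero set of the continuous function $h=2V_{(\psi+\psi')/2}-V_\psi-V_{\psi'}\ge0$. A common optimal test is optimal for all three problems. Their running costs cancel in $h$, so $h(\xi_{t\wedge\tau})$ is a non-negative martingale started at $0$.

(2) Almost every point of $S$ is smooth for both problems, and there the two unique optimal tests coincide. So $C_\psi$ and $C_{\psi'}$ agree almost everywhere on $S$. They are open, and Theorem \ref{bayes}(III)(b) shows that they agree everywhere on $S^\circ$.

(3) A common optimal test cannot stop in $\widehat C$. By the support theorem \cite{SV}, the process follows the given curve or path arbitrarily closely with positive probability. Part (1) then puts the end point in $S$. In the gradient case, small translations of the path, with $u(\cdot)$ recomputed, have end points filling a neighborhood of the original one. This gives the claim for $R$.
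\end{proof}

On $S^\circ$ we write $\chi$ for the common indicator of $C_\psi$ and $C_{\psi'}$. The functions $p,q$ of Theorem \ref{bayes}(II) are the same for the two problems almost everywhere on $S$.

\medskip
(2) {\it A quadratic equation.} We call $M$ \emph{ordinary} if there is a non-zero polynomial $Q$ of degree at most two such that, as distributions,
\begin{equation}\label{Q}
Q(\vp)\,\Lambda\chi=0\quad\text{on }S^\circ .
\end{equation}

\begin{proposition}\label{key}
All but countably many $M$ with $b_0\in\{-1,0,1\}$ are ordinary.
\end{proposition}

\begin{proof}
Define $V^0$ and $V^1$ by $V^0+\eta V^1=V_\eta$ for $\eta=\psi,\psi'$. Almost everywhere on $S$,
\[
V^0=\EE^0\tau+a_0p+b_0q,\qquad V^1=\vp\EE^\infty\tau+a_1p+b_1q .
\]
By Theorem \ref{bayes}(II), $\Lambda V_\eta=\eta\vp\EE^\infty\tau+(b_0+\eta b_1)q$ for both values of $\eta$. Together with \eqref{pde}, this gives on $S^\circ$
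\begin{gather}
\Lambda V^0=b_0q,\qquad \Lambda V^1=V^1-a_1p,\label{ode}\\
\LL V^0=-\chi,\qquad \LL V^1=-\vp\chi .\label{two}
\end{gather}
Apply $\Lambda$ to \eqref{two}. Since it commutes with $\LL$, we obtain
\begin{equation}\label{first}
b_0\,\LL q=-\Lambda\chi,\qquad a_1\,\LL p=\vp\,\Lambda\chi .
\end{equation}
If $a_1b_0=0$, then \eqref{Q} holds with $Q=1$. Assume from now on that $a_1b_0\neq0$.

Suppose that there are $M_j\to M$, with $M_j\ne M$, such that
\begin{equation}\label{approx}
\text{every compact subset of $S^\circ(M)$ lies in $S(M_j)$ for all large $j$.}
\end{equation}
Along a subsequence, $(M_j-M)/|M_j-M|$ tends to a unit vector $(\dot a_0,\dot b_0,\dot a_1,\dot b_1)$. By Theorem \ref{bayes}(II), the functions $V^i_j$ associated with $M_j$ satisfy
\[
\frac{V_j^i-V^i}{|M_j-M|}\longrightarrow\dot a_ip+\dot b_iq\qquad(i=0,1)
\]
almost everywhere on $S$. The convergence is locally bounded, since $V$ in \eqref{V} is Lipschitz in $(a,b)$ with constant $1+\vp$. By \eqref{two} and \eqref{approx}, on each relatively compact open subset of $S^\circ$ we have $\LL V^1=\vp\LL V^0$ and, for large $j$, $\LL V_j^1=\vp\LL V_j^0$. Passing to the limit in distributions,
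\[
\LL(\dot a_1p+\dot b_1q)=\vp\,\LL(\dot a_0p+\dot b_0q).
\]
Multiply by $a_1b_0$ and substitute \eqref{first}. The result is \eqref{Q} with
\begin{equation}\label{poly}
Q(\vp)=\dot a_0b_0\,\vp^2-(\dot a_1b_0+\dot b_0a_1)\,\vp+\dot b_1a_1 .
\end{equation}
This polynomial is non-zero whenever $\dot b_0=0$.

It remains to find the sequence. Let $H$ range over the finite unions of closed balls in $E$ with rational centers and radii. Let $\mathcal M_H$ be the set of $M$ with $b_0\in\{-1,0,1\}$ and $H\subset S(M)$. Each $\mathcal M_H$ has countably many isolated points, and we discard them all. For any remaining $M$, choose increasing sets $H_j\subset S^\circ(M)$ whose interiors exhaust $S^\circ(M)$. Then choose $M_j\in\mathcal M_{H_j}$ with $0<|M_j-M|<1/j$. This sequence satisfies \eqref{approx} and has $\dot b_0=0$.
\end{proof}

(3) {\it Reaching the boundary.} Identity \eqref{Q} holds only on $S^\circ$. In the gradient case, the point where the test stops might be approached by parts of $\widehat C$ that the process cannot reach before stopping. We know nothing about those parts, and the next proof deals with this difficulty.

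\begin{proposition}\label{exit}
In the gradient case, let $M$ be ordinary. From almost every point of $R$, the common optimal test satisfies $Q(\Phi_\tau)=0$ almost surely.
\end{proposition}

\begin{proof}
We work in the coordinates $(x,u)$. If $Z$ is a rational point or a rational open ball in $\cX$, the set $I_Z=\{u:(Z\times\{u\})\cap R\neq\emptyset\}$ is open. Let $\cU$ be the countable set of all end points of components of the sets $I_Z$.

Start from a point of $R$ that is smooth for both problems. By Lemma \ref{inv}(3), $\xi_t\in R$ for $t<\tau$. The point $\xi_\tau=(x_*,u_*)$ is almost surely smooth for both problems, and we may suppose that the decision there is $1$. Let $w$ denote either $w_\psi$ or $w_{\psi'}$. Then $\partial_uw=0$ at $\xi_\tau$. By concavity in $\vp$ and joint continuity, the one-sided $u$-derivatives of $w$ are small nearby. Hence \eqref{canon} and \eqref{pde} provide a cylinder $\cB_0\times I_0$, centered at $\xi_\tau$ and lying above the levels $a/b$ of both problems, such that
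\[
\cA w\ge\tfrac12\quad\text{on }\{w>0\}\text{ in each slice of the cylinder.}
\]
We use the standard growth estimate for obstacle problems (see \cite{Ca}). For a small constant $c>0$, apply the maximum principle to $w(\cdot,u)-c\,|\cdot-y|^2$ on the component of $\{w(\cdot,u)>0\}\cap\{|\cdot-y|<r\}$ containing $y$. This gives:

\begin{itemize}
\item[$(*)$] If $u\in I_0$, $w(y,u)>0$ and $0<r<\operatorname{dist}(y,\partial\cB_0)$ with $y\in\cB_0$, then $y$ is joined within $\{w(\cdot,u)>0\}\cap\cB_0$ to a point $y'$ with $|y'-y|=r$ and $w(y',u)\ge cr^2$.
\end{itemize}

We first show that, from almost every starting point, $u_*\notin\cU$ almost surely. Let $Y_u$ be the set of zeros $y$ of $w_\psi(\cdot,u)$ at which this function is not $o(|\cdot-y|^2)$. It is a null set. Indeed, a function in $W^{2,r}$ with $r>n$ has a second-order Taylor expansion almost everywhere, and its derivatives vanish almost everywhere on its zero set. Applying $(*)$ at $\xi_t$ and letting $t\uparrow\tau$ shows that $x_*\in Y_{u_*}$. For fixed $u$, the process $X$ spends zero time in $Y_u$. As $U$ has $C^1$ paths, the random set $\{U_t:X_t\in Y_u\}$ is null. Changing $U_0$ shifts $U$ and leaves $X$ unchanged. By Fubini's theorem, from almost every starting point the process almost surely avoids $Y_u\times\{u\}$. Since $\cU$ is countable, the claim follows.

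Now suppose that $u_*\notin\cU$ and $Q(\Phi_\tau)\neq0$. Shrink the cylinder so that $Q\ne0$ on it. Take a rational ball $Z\ni x_*$ whose diameter is less than one tenth of the radius of $\cB_0$. For $t<\tau$ close to $\tau$ we have $U_t\in I_Z$. Since $u_*\notin\cU$, it follows that $u_*\in I_Z$. Choose $y\in Z$ with $(y,u_*)\in R$, and let $\cB$ be the largest open ball centered at $y$ with $\cB\times\{u_*\}\subset R$. Its radius is at most $|y-x_*|$. Some $z\in\partial\cB$ has $(z,u_*)\notin R$, and then $(z,u_*)\notin\widehat C$ by Lemma \ref{inv}(3). We claim that
\begin{equation}\label{interior}
(z,u_*)\in S^\circ .
\end{equation}

Let $v>u_*$ be close to $u_*$. Then $(y,v)\in R$. Also $\cB\times\{v\}\subset C_\psi$ by Theorem \ref{bayes}(I), and $(z,v)\in C_\psi$ by Theorem \ref{bayes}(III)(c). Hence $(z,v)\in R$. Let $\Gamma$ be any component of $\{w(\cdot,u_*)>0\}\cap\cB_0$ with $z\in\overline\Gamma$. The set $\Gamma\times\{v\}$ lies in $\widehat C$ and is joined to $(z,v)$ within its slice of $\widehat C$, so it lies in $R$. Choose a rational point $y'\in\Gamma$. Then $I_{\{y'\}}$ contains an interval $(u_*,u_*+\varepsilon)$. Since $u_*\notin\cU$, it contains $u_*$ too. Therefore $\Gamma\times\{u_*\}\subset R$.

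Only finitely many components meet the concentric ball of half the radius of $\cB_0$. Indeed, by $(*)$ and uniform continuity, each of them contains a ball of a fixed size. So for some small $r>0$, every component within distance $r$ of $z$ has $z$ in its closure. The compact set
\[
\{(y',u_*):|y'-z|\le r,\ w(y',u_*)\ge cr^2\}
\]
thus lies in the open set $R$. By $(*)$ and compactness, every point of $\{w>0\}$ close enough to $(z,u_*)$ is joined horizontally within $\widehat C$ to a point of $R$, and so belongs to $R$. This holds for both choices of $w$. The nearby points outside $\widehat C$ are in $S$, because both problems stop there and decide $1$. This proves \eqref{interior}.

By \eqref{Q} and \eqref{interior}, $\Lambda\chi=0$ near $(z,u_*)$. Theorem \ref{bayes}(III)(a) now says that $w_\psi(\cdot,u_*)$ vanishes near $z$. This contradicts $\cB\times\{u_*\}\subset R\subset C_\psi$.
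\end{proof}

(4) {\it Identification of the test and of the SNR.} In this step, product sets are written in the coordinates $(x,\vp)$.

\begin{proposition}\label{strip}
In the gradient case, let $M$ be ordinary and $R\ne\emptyset$. There are constants $0<A<B<\infty$ and $\rho_*$ with the following properties.

{\rm (1)} $R\subset\{A<\vp<B\}$. From almost every point of $R$, the common optimal test stops when $\Phi$ leaves $(A,B)$, deciding $0$ at $A$ and $1$ at $B$.

{\rm (2)} A horizontal curve or admissible path starting in $R$ stays in $R$ as long as $A<\vp<B$.

{\rm (3)} If $R$ contains a non-empty open set $O\times(A,A')$ or $O\times(B',B)$, then $V_\psi$ depends only on $\vp$ in that set, and $\rho=\rho_*$ on $O$. Every point of $R$ with $k\ne0$ lies in such a set.
\end{proposition}

\begin{proof}
(1) From a point of $R$, both decisions have positive probability, since otherwise it would be optimal to stop at once. By Proposition \ref{exit}, $Q$ has a root $A$ below the levels $a/b$ of both problems and a root $B$ above them, and $\Phi_\tau\in\{A,B\}$. Since $\tau$ is finite under $\PP^\infty$, we have $\Phi_{t\wedge\tau}=\EE^0[\Phi_\tau\mid\cF_t]\in[A,B]$. As $\rho>0$, the process $\Phi$ crosses a level immediately after reaching it. So $\tau$ is the exit time from $(A,B)$. The inclusion follows because $R$ is open.

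(2) Suppose that the path first leaves $R$ at $(x_1,\vp_1)$, without having left the strip $\{A<\vp<B\}$. By Lemma \ref{inv}(3) this point is outside $\widehat C$, say in the set $D_1$ of problem $\psi$. By Theorem \ref{bayes}(I) and (III)(b), for every $\varepsilon>0$ this set contains $H\times[\vp_1+\varepsilon,\infty)$, where $H$ has positive measure and lies within $\varepsilon$ of $x_1$. Multiply the $\vp$-coordinate of the path by a constant $s>1$, so close to $1$ that the new path starts in $R$ and stays in the strip. Take $\varepsilon$ much smaller than $s-1$. From any point near the new starting point, the process has positive probability of following the new path closely and then entering $H\times[\vp_1+\varepsilon,\infty)$ before it leaves the strip. This contradicts (1).

(3) By (1), almost everywhere on $R$,
\begin{equation}\label{pq}
p=\frac{\vp-A}{B-A},\qquad q=\frac{A(B-\vp)}{B-A}.
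\end{equation}
For each of the two problems we have $ap+bq\le V\le a\wedge b\vp$. Hence, within $R$, $V^i\to b_iA$ as $\vp\to A$ and $V^i\to a_i$ as $\vp\to B$. With these boundary values, \eqref{ode} determines $V^0$ and $V^1$ on the given product set as functions of $\vp$ alone. Then \eqref{two} reads
\[
-1=\LL V^0=\tfrac12\rho^2(\Lambda-1)(b_0q)=-\tfrac12\rho^2\,\frac{b_0AB}{B-A},
\]
which determines the value $\rho_*$ of $\rho$. For the last claim, apply (2) to the admissible paths with constant $x(\cdot)$. Where $k\neq0$, these run vertically to one edge of the strip.
\end{proof}

\begin{proposition}\label{start}
In the gradient case, let $M$ be ordinary and $x$ non-degenerate. Let $\delta$ be a common optimal test at $\xi_0=(x,\vp_0)$ whose error pair is in $\Delta$. Then $\xi_0\in\overline R$, $A<\vp_0<B$, and $\delta$ is Wald's test with thresholds $A/\vp_0$ and $B/\vp_0$. Moreover $\xi_t\in R$ for $0<t<\tau$, and $\rho(x)=\rho_*$.
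\end{proposition}

\begin{proof}
Take a point of $S\cap\widehat C$ where $k\ne0$. Moving first horizontally and then vertically, Lemma \ref{inv}(3) shows that it is an end point of a vertical interval contained in $R$. So $(S\cap\widehat C)\setminus R$ has countable vertical sections over $\{k\ne0\}$. Near $x$ the zeros of $k$ have finite order, and hence form a null set. Therefore $(S\cap\widehat C)\setminus R$ is null near $\xi_0$.

Since $\alpha(\delta)+\beta(\delta)<1$, the event $\{\tau>0\}$ has positive probability. On this event, Lemma \ref{inv}(1) and Theorem \ref{bayes}(IV) show that, for large $j$, the point $\xi_{t_j}$ is smooth and belongs to the full-measure subset of $R$ in Proposition \ref{strip}(1). Thus $\xi_0\in\overline R$. Also, on $\{\tau>0\}$, the test stops when $\Phi$ leaves $(A,B)$, and $\xi_t\in R$ for $0<t<\tau$. Since $\Phi$ immediately visits both sides of $\vp_0$, we have $A<\vp_0<B$.

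By Proposition \ref{strip}(2), there are a small ball $\cB$ centered at $x$ and numbers $u_j\to U_0$ such that the part of each slice $\{u=u_j\}$ over $\cB$ lies in $R$. As $\{k\ne0\}$ is dense in $\cB$, Proposition \ref{strip}(3) gives $\rho(x)=\rho_*$.

It remains to exclude randomization at time zero. At the points of these slices where $k\neq0$, the function $V=V_\psi$ locally depends on $\vp$ alone, with $\Lambda V\ge bq$ and $V-\Lambda V\ge ap$. By \eqref{pq}, $p$ and $q$ are bounded away from zero there. Recall that $V$ is $C^1$ on slices. Hence, along a short gradient line of $F$ through $x$ in the slice $\{u=u_j\}$, $V$ increases and $V/\vp$ decreases at rates bounded below uniformly in $j$. The same holds in the limiting slice through $\xi_0$. Since $V\le a$ and $V/\vp\le b$ everywhere, both inequalities are strict at $\xi_0$. Thus $\xi_0\in C_\psi$, and $\tau>0$ almost surely.
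\end{proof}

(5) {\it Proof of Theorem \ref{main}.} Let $x$ be non-degenerate. Consider the triples $(\psi,\psi',M)$ in which $\psi<\psi'$ are rational, $b_0\in\{-1,0,1\}$, and $M$ is not ordinary. By Proposition \ref{key} there are countably many. Let $N_x$ consist of the error pairs in $\Delta$ of all tests that are optimal for problem $\psi$ of such a triple at some point of $\{x\}\times(0,\infty)$. By Theorem \ref{bayes}(IV), $N_x$ lies on countably many Lipschitz curves.

Let $(\alpha,\beta)\in\Delta\setminus N_x$, and let $\delta$ be optimal for two priors. Then it is optimal for every prior between them. Apply Lemma \ref{lag} at two such priors in $(0,\infty)$ and interpolate the multipliers linearly. We find that $\delta$ has errors $(\alpha,\beta)$ and that, for some $M$, it solves problem $\eta$ at $(x,1)$ for all $\eta$ in an interval. The risk of every test is unchanged under the substitution
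\[
(\vp,\eta,b_0,a_1)\longmapsto(s\vp,\ \eta/s,\ b_0/s,\ sa_1),\qquad s>0 .
\]
So we may arrange that $b_0\in\{-1,0,1\}$, with a new starting point $(x,\vp_0)$. Choose rational $\psi<\psi'$ in the new interval. Since $(\alpha,\beta)\notin N_x$, the vector $M$ is ordinary.

Under Assumption \ref{a2}, Proposition \ref{start} shows that $\delta$ is Wald's test. The set $\{k\neq0\}$ is dense, so Proposition \ref{strip}(3) gives $\rho=\rho_*=\rho(x)$ on the projection of $R$ to $\cX$. This proves the theorem in that case.

Under Assumption \ref{a3}, the brackets of the horizontal fields span the tangent space of $E$ everywhere. By Chow's theorem, any two points of a connected open set are then joined by a horizontal curve inside that set. The sets $C_\psi$ and $C_{\psi'}$ are connected by Theorem \ref{bayes}(I). The set $S$ meets their intersection, by Lemma \ref{inv}(1) and Theorem \ref{bayes}(IV). Lemma \ref{inv} now gives $\widehat C\subset S$ and $C_\psi=C_{\psi'}=R$. The vertical sections of $R$ are intervals containing the levels $a/b$ of both problems. So outside $R$ the two problems stop with the same decision, and $S=E$.

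The positive roots of $Q$ cut $E$ into at most three open slabs. By \eqref{Q}, Theorem \ref{bayes}(III)(a) and Chow's theorem, the closed set $E\setminus R$ either contains a given slab or misses it. Therefore $R=\{A<\vp<B\}$ for some $A,B$. Both decisions occur, so $0<A<B<\infty$. Since $\tau>0$ with positive probability, Theorem \ref{bayes}(IV) gives $A<\vp_0<B$ and shows that $\delta$ is Wald's test. Finally, \eqref{pq} holds on $R$, and the calculation following it shows that $\rho$ is constant on all of $\cX$. \qed

\medskip
The theorem also describes how the best expected time depends on the prior.

\begin{corollary}\label{concave}
Under the hypotheses of Theorem \ref{main}, suppose that $\rho$ is not constant near $x$ and that $(\alpha,\beta)\in\Delta\setminus N_x$. Then OSP 1 has a solution for each $\psi\in(0,\infty)$, and the function
\[
T(\pi)=\inf_{{\bf D}(\alpha,\beta)}\big((1-\pi)\EE^0\tau+\pi\EE^\infty\tau\big)
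\]
is strictly concave on $[0,1]$.
\end{corollary}

\begin{proof}
By Lemma \ref{lag}, $(\alpha,\beta)$ is a supergradient of the concave function $(a,b)\mapsto V(x,1)$ at the multipliers found there. It is therefore a convex combination of limits of gradients at points $(a_j,b_j)\to(a,b)$. These gradients are the error pairs of optimal tests, whose stopping times $\tau_j$ have bounded means. By the compactness theorem of \cite{BC}, a subsequence of $(X,\tau_j)$ converges stably in law under $\PP^0$ to $(X,\tau)$, where $\tau$ is a randomized stopping time. By lower semicontinuity, $\tau$ is optimal in \eqref{V}. So $\Phi_\tau\neq a/b$, and the error pairs converge to that of the limiting test. A mixture of such limits solves OSP 2 with errors $(\alpha,\beta)$, and hence solves OSP 1.

If $T$ were affine on an interval, a test optimal at its midpoint would be optimal at both ends. Theorem \ref{main} excludes this.
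\end{proof}

\begin{remark}
For constant SNR, $T$ is affine by the Wald--Wolfowitz theorem. We leave two questions open. We do not know whether $N_x$ can always be taken empty, as it can in Example 1 below. Also, Theorem \ref{main} does not cover Doob transforms in dimension $n\ge2$.
\end{remark}

\subsection{Examples}

\noindent{\bf Example 1}.
Let $X$ be a Bessel process of dimension $\nu_0$ or $\nu_1$, where $2\le\nu_0<\nu_1$, as in \cite{JP,EM}. Then
\[
\rho(x)=\frac{\nu_1-\nu_0}{2x},\qquad k(x)=\frac{(\nu_1-\nu_0)(\nu_0+\nu_1-4)}{8x^2}>0 .
\]
Brownian scaling gives $S(c^2M)=\{(cx,\vp):(x,\vp)\in S(M)\}$. So \eqref{approx} holds with $M_j=(1+1/j)M$. The middle coefficient of \eqref{poly} is then $-2a_1b_0/|M|$, and it follows that every $M$ is ordinary. Hence $N_x=\emptyset$. For \emph{every} $x>0$ and \emph{every} $(\alpha,\beta)\in\Delta$, no test is optimal for two different priors.

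\medskip
\noindent{\bf Example 2}.
We test Brownian motion in $\mathbb R^n$ against Brownian motion with a real-analytic drift $\mu$, where $|\mu|$ is bounded above and away from zero. Positive harmonic functions on $\mathbb R^n$ are constant, so this is not a Doob transform and Theorem \ref{main} applies. If $|\mu|$ is constant, Wald's test is optimal for all priors. Otherwise, for every $x$ and almost every $(\alpha,\beta)$, no test is optimal for two priors.

\section{The case of dimension one}\label{sec5}

For $n=1$ we need only Assumption \ref{a1}.

\begin{theorem}\label{class}
Let $n=1$ and let $K$ be given by \eqref{K}. The following are equivalent.

{\rm (1)} For every $x$ and every $(\alpha,\beta)\in\Delta$, Wald's test minimizes both $\EE^0\tau$ and $\EE^\infty\tau$ over ${\bf D}(\alpha,\beta)$.

{\rm (2)} For every $x$ and almost every $(\alpha,\beta)\in\Delta$, some test is optimal for two different priors.

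{\rm (3)} Either $\rho$ is constant or $K\equiv-\frac12$.
\end{theorem}

\begin{proof}
Clearly (1) implies (2).

Assume (2), and suppose that $k(x)\neq0$ for some $x$. This point is non-degenerate. Take $(\alpha,\beta)\in\Delta\setminus N_x$ for which the conclusion of (2) holds. Step (5) above provides an ordinary $M$ to which Proposition \ref{start} applies. Suppose that $x'\in\cX$ satisfies
\begin{equation}\label{ends}
e^{F(x')-F(x)}\in\Big\{\frac{\beta}{1-\alpha},\ \frac{1-\beta}{\alpha}\Big\}=\Big\{\frac A{\vp_0},\ \frac B{\vp_0}\Big\}.
\end{equation}
Then the slice through $\xi_0$ meets an edge of the strip $\{A<\vp<B\}$ over $x'$. Since $F'\neq0$, each slice meets the strip in a connected set. As $\xi_0\in\overline R$, Proposition \ref{strip}(2) shows that $R$ contains this set for all $u$ in an open set accumulating at $U_0$. So Proposition \ref{strip}(3) applies with sets $O$ arbitrarily close to $x'$, and $\rho(x')=\rho_*=\rho(x)$. The two thresholds in \eqref{ends} define a diffeomorphism from $\Delta$ onto $(0,1)\times(1,\infty)$. The points $x'$ obtained in this way are therefore dense in $\cX$, and $\rho$ is constant. This proves (3).

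Assume (3). We follow the convexity argument of \cite{Ir}. If $k\equiv0$, then $L_t=e^{F(X_t)-F(x)}$. Here $F$ is strictly monotone, and it maps onto $\mathbb R$ because $L$ tends to $0$ under $\PP^0$ and to $\infty$ under $\PP^\infty$. So in both cases of (3) we have $\rho^2(X_t)=g(L_t)$ for a continuous function $g>0$. Now let $A<1<B$ be Wald's thresholds. Let $h$ be the $C^1$ convex function that vanishes on $[B,\infty)$ and solves
\[
\tfrac12g(l)\,l^2h''(l)=1_{(A,B)}(l).
\]
On $(0,A]$ it equals $a-bl$ for some $a,b>0$. It is bounded, and $h(l)\ge(a-bl)^+$ everywhere. For any test in ${\bf D}(\alpha,\beta)$, It\^o's formula gives
\[
\EE^0\tau\ \ge\ \EE^0h(L_\tau)-h(1)\ \ge\ \EE^0[a-bL_\tau;\,d=0]-h(1)\ \ge\ a(1-\alpha)-b\beta-h(1).
\]
Wald's test attains equality throughout. Exchanging the hypotheses gives the same conclusion for $\EE^\infty\tau$. This proves (1).
\end{proof}

\begin{remark}
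Consider the family $\mu_i(x)=\eta_i\sigma^2(x)/x$ on $(0,\infty)$ studied in \cite{GS,EM}, subject to Assumption \ref{a1}. By Theorem \ref{class}, the Wald--Wolfowitz theorem holds there exactly when $\sigma(x)/x$ is constant or $\eta_0+\eta_1=1$.
\end{remark}

\appendix
\section{Appendix: Proof of Theorem \ref{bayes}}\label{app}

Write $\LL=\frac12\sum_{j=1}^nZ_j^2+Z_0$, where $Z_1,\dots,Z_n$ are smooth fields spanning the horizontal directions. We use four known facts.

\begin{itemize}
\item[(F1)] For continuous $f$ and $g$, the inequality $\LL f\le g$ holds in the viscosity sense if and only if it holds in distributions \cite{Is}. (The diffusion matrix has constant rank, so its square root is smooth.)
\item[(F2)] Let $f\ge0$ be continuous with $\LL f\le0$. Then the zeros of $f$ propagate along horizontal curves \cite{Bo}. If $f$ is a positive supersolution in a smooth domain and vanishes at a non-characteristic boundary point, then it grows at least linearly along the inner normal there (Hopf's lemma). The proofs use only comparison with smooth barriers, so they apply to viscosity supersolutions.
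\item[(F3)] Under the bracket condition, $\LL$ and its adjoint are hypoelliptic \cite{Ho}.
\item[(F4)] Under the bracket condition, if $f,\LL f\in L^2_{\rm loc}$, then $Z_0f$, $Z_jf$ and $Z_j^2f$ belong to $L^2_{\rm loc}$ for $1\le j\le n$ \cite{RS}.
\end{itemize}

(1) {\it Proof of Statement (I).} A test with risk at most $a+1$ has $\PP^0(\tau>T)\le(a+1)/T$. So restricting \eqref{V} to $\tau\le T$ changes $V$ by at most $a(a+1)/T$. The restricted value is continuous. Indeed, $\xi$ depends continuously on its initial point, uniformly on $[0,T]$ in probability, and each $\Phi_t$ does so in $L^1$ by Scheff\'e's lemma. Hence $V$ is continuous.

By the general theory of optimal stopping \cite[Chapter I]{PS}, the process
\begin{equation}\label{sub}
V(\xi_t)+\int_0^t(1+\psi\Phi_s)\,ds
\end{equation}
is a submartingale, and it is a martingale up to $\tau_D$ and up to any optimal time. It follows that $\tau_D$ has finite mean under both hypotheses and is optimal, and that every optimal test stops in $D$ with the stated decision.

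If $\vp=a/b$, then $\EE^0G(\Phi_t)=a-\frac b2\EE^0|\Phi_t-\vp|\le a-c\sqrt t$ for some $c>0$ and all small $t$. The running cost is $O(t)$, so this level lies in $C$. By the first form of \eqref{V}, $V$ is non-decreasing in $\vp$ and $V/\vp$ is non-increasing. This gives the shape of $D_0$ and $D_1$, and the bound $0\le\Lambda V\le a$.

Since $G$ is concave, on $\{\tau_D<t\}$ we have
\[
V(\xi_{\tau_D})=G(\Phi_{\tau_D})\ge\EE^0[G(\Phi_t)\mid\cF_{\tau_D}]\ge\EE^0[V(\xi_t)\mid\cF_{\tau_D}].
\]
Thus $\EE^0V(\xi_t)\le\EE^0V(\xi_{t\wedge\tau_D})\le V(\xi_0)$. With \eqref{sub} and (F1), this gives
\[
-(1+\psi\vp)\le\LL V\le0
\]
in distributions, with equality on the left in $C$. In particular $\LL V$ is locally bounded. Near $D$ we have $\LL w=-\LL V$, so for \eqref{pde} it remains to show that $\LL w=0$ almost everywhere on $\{w=0\}$.

In the gradient case, $\cA V=\LL V-k\,\partial_uV$ is locally bounded. By continuity of $V$, the same bounds hold on every slice, and interior elliptic estimates give the $W^{2,r}_{\rm loc}$ regularity. Under Assumption \ref{a3} we use (F4) instead. In both cases, each derivative of $w$ occurring in $\LL w$ is locally integrable. A locally integrable derivative of a function along a smooth vector field vanishes almost everywhere on the zero set of that function. Applying this twice proves \eqref{pde}.

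\medskip
(2) {\it Proof of Statement (II).} Let $(x,\vp)$ be smooth. Each line $r_0+\vp r_1$ lies above the concave function $V(x,\cdot)$. Therefore, along any minimizing sequence of tests,
\begin{equation}\label{slopes}
r_1\to\partial_\vp V,\qquad r_0\to V-\vp\,\partial_\vp V .
\end{equation}
Let $\delta=(\tau,d)$ be the optimal test with $\tau=\tau_D$. Let $\delta_j=(\tau_j,d_j)$ be any optimal tests for parameters $(a_j,b_j)\to(a,b)$. By (I), $\liminf\tau_j\ge\tau$.

The event $H_j=\{\tau_j>\tau,\ d=1\}$ belongs to $\cF_{\tau\wedge\tau_j}$. Let $\delta_j'$ follow $\delta_j$ on $H_j$ and $\delta$ elsewhere, and let $\delta_j''$ do the opposite. Under the parameters $(a_j,b_j)$, the risks of $\delta_j'$ and $\delta_j''$ have the same sum as those of $\delta$ and $\delta_j$. Since $\delta_j$ is optimal, $\delta_j'$ is no worse than $\delta$ under these parameters. So $(\delta_j')$ is a minimizing sequence for $(a,b)$, and \eqref{slopes} gives
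\[
\psi\,\EE^\infty[\tau_j-\tau;\,H_j]\le r_1(\delta_j')-r_1(\delta)\longrightarrow0 .
\]
The same argument with $r_0$ applies on $\{\tau_j>\tau,\ d=0\}$. The two measures are equivalent on $\cF_{\tau+1}$, so $\tau_j\to\tau$ in probability under both. Since $\Phi_\tau\ne a/b$, also $d_j\to d$ in probability.

Taking a constant sequence proves uniqueness. In general, $(\alpha(\delta_j),\vp\beta(\delta_j))$ is a supergradient of $V$ at $(a_j,b_j)$, and we have shown that it tends to $(p,q)$. This proves differentiability in $(a,b)$.

Finally, \eqref{sub} gives
\[
V(x,s\vp)\le\EE^0\Big[\int_0^\tau(1+\psi s\Phi_t)dt+V(X_\tau,s\Phi_\tau)\Big],
\]
with equality at $s=1$. The right side is concave in $s$ and touches a differentiable function from above, so it has no corner at $s=1$. Hence $\xi_\tau$ is almost surely smooth.

\medskip
(3) {\it Proof of Statement (III).} For $s>1$ put $f(x,\vp)=V(x,s\vp)-V(x,\vp)\ge0$. This function vanishes on $D_1$. Conversely, if $f(x,\vp)=0$, then an optimal test at $(x,s\vp)$ has $r_1=0$. It stops at once and decides $1$, so $V(x,\vp)=a$. The zero set of $f$ is thus exactly $D_1$. By \eqref{pde}, on any open set where $\chi(x,s\vp)=\chi(x,\vp)$ almost everywhere,
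\begin{equation}\label{super}
\LL f=-\psi(s-1)\vp\chi\le0 .
\end{equation}

For (a), let $\xi\in D_1$ and take $s$ close to $1$. Then \eqref{super} holds near $\xi$, and (F2) gives the claim.

For (b), suppose that $D$ is null near $\xi\in D_1$. Then (a) applies. The short horizontal curves from $\xi$ project onto a neighborhood in $\cX$, and $D_1$ is preserved by increasing $\vp$. So $D$ has positive measure near $\xi$, a contradiction.

For (c), suppose that $(z,u_1)\in D_1$ for some $u_1>u$ close to $u$. After shrinking $\cB$ towards $z$, the cylinder $\cB\times[u,u_1]$ lies above the level $a/b$, and so lies in $C$. Take $0<\log s<u_1-u$. On $\cB\times(u+\log s,u_1)$ we have $f>0$ and \eqref{super}. For $v\in(u+\log s,u_1)$ we have $f(z,v)=0$, and the lateral boundary is non-characteristic. By (F2), $f(\cdot,v)$ grows at least linearly from $z$ into $\cB$. But $f(\cdot,v)=w(\cdot,v)-w(\cdot,v-\log s)$. Both terms are non-negative $C^1$ functions vanishing at $z$, so their gradients vanish there. This is a contradiction.

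\medskip
(4) {\it Proof of Statement (IV).} Choose a small neighborhood of $\xi_0=(x,\vp)$ on which the bracket condition holds. The expected occupation measure before leaving it is annihilated by the adjoint of $\LL$ away from $\xi_0$, and has no atom at $\xi_0$. By (F3) it is absolutely continuous. This gives the times $t_j$.

Take $N$ to be the set of non-smooth points. On $\{\tau>t_j\}$, the remainder of an optimal test is conditionally optimal from $\xi_{t_j}$. By (II), on $\{\tau>0\}$ we therefore have $\tau=\inf\{t\ge t_j:\xi_t\in D\}$ for all large $j$. This proves the formula for $\tau$.

By Blumenthal's law, the event $\{\tau>0\}$ depends only on the randomizing variable. So every optimal test is a mixture of two fixed tests, and for each $\vp$ the error pairs of optimal tests lie on a segment. Only countably many $\vp$ are non-smooth. For smooth $\vp$ the optimal test is unique. By the shape of $D_0$ and $D_1$, its event $\{d=1\}$ increases with $\vp$, so $\alpha$ increases and $\beta$ decreases. These pairs lie on the graph of a $1$-Lipschitz function giving $\alpha+\beta$ in terms of $\alpha-\beta$. This completes the proof of Theorem \ref{bayes}. \qed

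\end{document}
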